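# KKL on Schreier graphs without hypercontractivity

Claude

*Autonomous unpublished manuscript*

## Abstract

O'Donnell and Wimmer extended the Kahn-Kalai-Linial (KKL) Theorem to Schreier graphs whose generating set is closed under conjugation. We prove their theorem, with a slightly better constant, directly from the definition of the log-Sobolev constant. The proof solves one linear system and then applies $\log s\le s-1$ and Cauchy-Schwarz. It uses no hypercontractivity, semigroup, or eigenfunction expansion. We also give short deductions of their two applications: the robust Kruskal-Katona Theorem and the optimal net for monotone functions.

## 1 Introduction

This paper contains:

- A short, self-contained proof of the KKL Theorem on Schreier graphs, the main result of O'Donnell and Wimmer [OW09]. The argument gives Talagrand's stronger form of the inequality directly.
- Shorter routes from that theorem to the two applications in [OW09].

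The statements are known, apart from constants; the contribution lies in the proofs. We first review the statements and the earlier arguments.

### 1.1 The Kahn-Kalai-Linial Theorem

Kahn, Kalai, and Linial [KKL88] showed that every $f:\{0,1\}^n\to\{0,1\}$ has a coordinate of influence $\Omega(\frac{\log n}{n})\mathbf{Var}[f]$. This beats the Poincaré Inequality by a factor of order $\log n$. O'Donnell and Wimmer found that such a gain does not require a product space.

#### 1.1.1 The statement on Schreier graphs

Let a finite group $G$ act transitively on a set $X$ with $|X|\ge2$. The action is written $x\mapsto x^u$, with $x^{uv}=(x^u)^v$. Given a generating set $U=U^{-1}$, the Schreier graph $\mathrm{Sch}(G,X,U)$ joins each $x$ to $x^u$ for all $u\in U$. It is connected. Expectations are uniform and logarithms are natural. For $f:X\to\mathbb R$, the *influence* of $u$, the *average influence* (or *energy*), and the *maximum influence* are

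$$\mathcal I_u[f]=\tfrac12\mathbf E\big[(f(\boldsymbol x)-f(\boldsymbol x^u))^2\big],\qquad \mathcal E[f]=\operatorname*{avg}_{u\in U}\mathcal I_u[f],\qquad \mathcal M[f]=\max_{u\in U}\mathcal I_u[f].$$

The *log-Sobolev constant* is the largest $\rho$ for which every $h:X\to\mathbb R$ satisfies

$$\rho\,\mathbf{Ent}[h^2]\le 2\,\mathcal E[h],\qquad\text{where }\ \mathbf{Ent}[h^2]=\mathbf E[h^2\log h^2]-\mathbf E[h^2]\log\mathbf E[h^2].\tag{1}$$

**Theorem 1.1.** *If $U$ is a union of conjugacy classes, then every nonconstant $f:X\to\{0,1\}$ satisfies*

$$\mathcal E[f]\ge\tfrac14\log\Big(1+\frac1{\mathcal M[f]}\Big)\cdot\rho\cdot\mathbf{Var}[f]\qquad\text{and}\qquad \mathcal M[f]\ge\tfrac18\,\rho\log(1/\rho)\cdot\mathbf{Var}[f].$$

This contains [OW09, Theorem 1.1]. It also contains the explicit version [OW09, Theorem 2.6], which has the smaller factor $\frac14\log_3\frac1{2\mathcal M[f]}$.

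#### 1.1.2 Earlier proofs, and what we borrow

The proof in [OW09] estimates the energy of $e^{-tL}f$, where $L$ is the Laplacian. The lower bound comes from a truncated eigenfunction expansion, and the upper bound from hypercontractivity.

The simplest earlier proof we know is that of Cordero-Erausquin and Ledoux [CL12]. Like the follow-up paper [OW13], it gives Talagrand's form of the theorem. It writes the variance as an integral along the semigroup and cuts the integral off using the spectral gap. It then applies hypercontractivity at each time and estimates the resulting integral of $L^p$ norms. The recent work of Chen, Chen, and Zhang [CCZ26] follows the same strategy.

All these arguments depend on Gross's theorem [Gro75, DSC96] that (1) implies hypercontractivity. That theorem requires a differential inequality for $\|e^{-tL}f\|_{q(t)}$ and a comparison between the energies of different powers of a function.

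There are proofs of KKL that use (1) directly, but they rely on a product structure. Rossignol [Ros06], Falik and Samorodnitsky [FS07], and Sachdeva and Tulsiani [ST11] expose independent coordinates one at a time. Kelman, Khot, Kindler, Minzer, and Safra [KKK+21] use random restrictions of the cube.

Our proof runs as follows. Solve $Lg=f-\mathbf E[f]$, and let $h_u$ be the derivative of $g$ in direction $u$. Then $\mathbf{Var}[f]$ is exactly half the average energy of the $h_u$. The energy of $h_u$ can be computed from its values on the small set where $u$ changes $f$. By (1), a mean-zero function has little mass on a small set compared with its energy, and this gives the logarithmic gain.

The ingredients have precedents:

- On the cube, our variance identity (4), written in Fourier coordinates, is the starting point of Talagrand [Tal94]. He bounds its terms by hypercontractivity.
- Bounding a variance by solving $Lg=f-\mathbf E[f]$ is Hörmander's $L^2$ method. The version closest to ours is Klartag's inequality for log-concave measures; see [BK19, Proposition 10].
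- Lemma 2.2 is a form of the standard duality inequality for entropy; see [Led19, Section 3]. To our knowledge, the view of Talagrand's inequality as dual to the log-Sobolev inequality goes back to Bobkov and Houdré [BH99], in the Gaussian setting.
- The commutation in Proposition 2.1 is the observation of [OW09].

We have not found these steps combined into a proof of KKL, even on the cube. Everything needed for Theorem 1.1 is proved below.

### 1.2 The Kruskal-Katona Theorem

Let $\binom{[n]}k$ be the set of $n$-bit strings of weight $k$. The *upper shadow* $\partial^+A$ of $A\subseteq\binom{[n]}k$ consists of the strings of weight $k+1$ lying above some member of $A$. Densities are measured within the relevant slice. The first application says that shadows grow quickly unless a single coordinate is responsible.

**Theorem 1.2** ([OW09, Theorem 1.3]). *Given $\epsilon>0$, there is $\delta>0$ with this property. Suppose that $k/n$ and the density of $A\subseteq\binom{[n]}k$ lie in $[\epsilon,1-\epsilon]$. Then either the density of $\partial^+A$ exceeds that of $A$ by at least $\delta\frac{\log n}n$, or some $i$ satisfies*

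$$\mathbf{Pr}[\boldsymbol x\in A\mid \boldsymbol x_i=1]-\mathbf{Pr}[\boldsymbol x\in A\mid \boldsymbol x_i=0]\ge n^{-\epsilon},\qquad \boldsymbol x\sim\tbinom{[n]}k .$$

### 1.3 Approximating monotone functions

The *accuracy* of a predictor for $F$ is the probability that it agrees with $F$ on a uniform input. Its *advantage* is its accuracy minus $1/2$. Majority breaks ties with a fair coin, which is equivalent to the convention in [OW09, Appendix B].

**Theorem 1.3** ([OW09, Theorem 1.7]). *Given $0<\epsilon<1/2$, there is $\delta>0$ with this property. For every monotone $F:\{0,1\}^n\to\{0,1\}$, either a constant has accuracy at least $1-\epsilon$, or some $x_i$ has advantage at least $n^{-\epsilon}$, or Majority has advantage at least $\delta\frac{\log n}{\sqrt n}$.*

## 2 KKL

### 2.1 Preliminaries

For real functions on $X$, put

$$\langle g,h\rangle=\mathbf E[gh],\qquad L_uh(x)=h(x)-h(x^u),\qquad L=\operatorname*{avg}_{u\in U}L_u .$$

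Each $u$ permutes $X$, so $\mathbf E[L_uh]=0$. We need three standard facts.

*Summation by parts.* Expanding gives $\langle L_ug,L_uh\rangle=\langle g,L_uh\rangle+\langle g,L_{u^{-1}}h\rangle$. Since $U=U^{-1}$,

$$\langle g,Lh\rangle=\tfrac12\operatorname*{avg}_{u\in U}\langle L_ug,L_uh\rangle,\qquad\text{and in particular}\quad \langle h,Lh\rangle=\mathcal E[h].\tag{2}$$

*Every mean-zero function has the form $Lg$.* If $Lh=0$ then $\mathcal E[h]=0$, so $h$ is constant by connectivity. Thus $L$ maps the finite-dimensional space of mean-zero functions injectively into itself, and hence onto itself.

*The Poincaré Inequality.* If $\mathbf E[h]=0$, then $\mathbf{Ent}[(1+th)^2]=2t^2\mathbf E[h^2]+O(t^3)$ and $\mathcal E[1+th]=t^2\mathcal E[h]$. Applying (1) to $1+th$ and letting $t\to0$ gives

$$\rho\,\mathbf E[h^2]\le\mathcal E[h].\tag{3}$$

### 2.2 Proof of the KKL Theorem on Schreier graphs

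Assume from now on that $U$ is a union of conjugacy classes. This is used only in the next proposition.

**Proposition 2.1.** *$LL_u=L_uL$ for every $u\in U$.*

*Proof.* We have $(LL_uh-L_uLh)(x)=\operatorname{avg}_{v\in U}\big[h(x^{vu})-h(x^{uv})\big]$, which vanishes because $Uu=uU$. □

**Lemma 2.2.** *If $h:X\to\mathbb R$ has mean zero and $w:X\to[0,\infty)$, then*

$$\rho\,\mathbf E[h^2\log(1+w)]\le(2+\mathbf E[w])\,\mathcal E[h].$$

*Proof.* By scaling, assume $\mathbf E[h^2]=1$. The inequality $\log s\le s-1$ at $s=(1+w)/h^2$ gives

$$h^2\log(1+w)\le h^2\log h^2+1+w-h^2,$$

and this also holds where $h=0$. The right side has expectation $\mathbf{Ent}[h^2]+\mathbf E[w]$. Now $\rho\,\mathbf{Ent}[h^2]\le2\mathcal E[h]$ by (1), and $\rho\le\mathcal E[h]$ by (3). □

We prove the theorem in Talagrand's stronger form.

**Theorem 2.3.** *Every $f:X\to\{0,1\}$ satisfies*

$$\rho\,\mathbf{Var}[f]\le4\operatorname*{avg}_{u\in U}\frac{\mathcal I_u[f]}{\log(1+1/\mathcal I_u[f])},$$

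*where terms with $\mathcal I_u[f]=0$ are read as $0$.*

*Proof.* Choose $g$ with $Lg=f-\mathbf E[f]$, and set $h_u=L_ug$. Then $h_u$ has mean zero, and $Lh_u=L_uf$ by Proposition 2.1. Hence $\mathcal E[h_u]=\langle h_u,L_uf\rangle$, and (2) gives

$$\mathbf{Var}[f]=\langle f,Lg\rangle=\tfrac12\operatorname*{avg}_{u\in U}\langle L_uf,h_u\rangle=\tfrac12\operatorname*{avg}_{u\in U}\mathcal E[h_u].\tag{4}$$

Fix $u$ with $\mathcal E[h_u]>0$. Then $L_uf\ne0$, so $I=\mathcal I_u[f]$ is positive. Since $f$ is boolean, $|L_uf|$ is the indicator of a set $S$ of measure $2I$. Apply Cauchy-Schwarz, and then Lemma 2.2 with $w=\mathbf 1_S/I$, which has mean $2$:

$$\rho\,\mathcal E[h_u]^2=\rho\,\langle h_u,L_uf\rangle^2\le 2I\cdot\rho\,\mathbf E[h_u^2\mathbf 1_S]\le 2I\cdot\frac{4\,\mathcal E[h_u]}{\log(1+1/I)}.$$

Divide by $\mathcal E[h_u]$ and substitute into (4). □

*Proof of Theorem 1.1.* Each denominator in Theorem 2.3 is at least $\log(1+1/\mathcal M[f])$, which gives the first inequality. If $\mathcal M[f]\le\sqrt\rho$, the second follows from the first, because $\mathcal M[f]\ge\mathcal E[f]$. Otherwise $\mathcal M[f]>\sqrt\rho\ge\frac12\rho\log(1/\rho)$, which suffices since $\mathbf{Var}[f]\le\frac14$. □

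### 2.3 Corollaries

The proof of the main theorem is complete. To apply it to a slice, let $S_n$ act on $\binom{[n]}k$, with $U$ the set of all transpositions. Lee and Yau [LY98] proved that $\rho\ge c_\epsilon/n$ whenever $\epsilon\le k/n\le1-\epsilon$, where $c_\epsilon>0$ depends only on $\epsilon$. As in [OW09], this yields:

**Corollary 2.4.** *If $\epsilon\le k/n\le1-\epsilon$ and $f:\binom{[n]}k\to\{0,1\}$ is nonconstant, then*

$$\mathcal E[f]\ge\frac{c_\epsilon}{4n}\log\Big(1+\frac1{\mathcal M[f]}\Big)\mathbf{Var}[f].$$

Changing the weight $w$ in the proof of Theorem 2.3 gives two further results. First, for any $a>0$, the weight $w=a\mathbf 1_S/I$ gives

$$\mathcal E[f]\ge\frac{1}{2+2a}\log\Big(1+\frac a{\mathcal M[f]}\Big)\cdot\rho\cdot\mathbf{Var}[f].$$

So the constant $\frac14$ in Theorem 1.1 improves to $\frac12-o(1)$ as $\mathcal M[f]\to0$.

Second, we recover the real-valued inequality of [CL12, Corollary 2], up to the constant.

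**Theorem 2.5.** *Every $f:X\to\mathbb R$ satisfies the following, where terms with $L_uf=0$ are read as $0$:*

$$\rho\,\mathbf{Var}[f]\le3\operatorname*{avg}_{u\in U}\frac{\|L_uf\|_2^2}{\log(1+\|L_uf\|_2/\|L_uf\|_1)}.$$

*Proof.* Identity (4) holds for real $f$. Suppose $\phi=L_uf\neq0$, and put $w=|\phi|/\|\phi\|_1$ and $r=\|\phi\|_2/\|\phi\|_1$. Let $Q=\mathbf E[\phi^2/\log(1+w)]$, with integrand $0$ where $\phi=0$. Cauchy-Schwarz and Lemma 2.2 give

$$\rho\,\mathcal E[h_u]^2\le Q\cdot\rho\,\mathbf E[h_u^2\log(1+w)]\le3Q\,\mathcal E[h_u].$$

The points with $w\ge r$ contribute at most $\|\phi\|_2^2/\log(1+r)$ to $Q$. So do the other points, because $s^2/\log(1+s)$ is increasing. Thus $\rho\,\mathcal E[h_u]\le6\|\phi\|_2^2/\log(1+r)$, and (4) finishes the proof. □

## 3 Remaining results and future directions

Theorems 1.2 and 1.3 are deduced from Corollary 2.4 in the appendices. We follow the overall plan of [OW09]. The saving comes from using one quantity throughout: the fraction of edges, in a given direction between two adjacent slices, on which the function changes.

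The conjugacy hypothesis cannot simply be dropped [OW13]. However, semigroup proofs can tolerate approximate commutation [CL12, CCZ26]. It would be interesting to know whether an approximate form of $Lh_u=L_uf$ gives equally short proofs in those settings.

## References

[BH99] S. Bobkov and C. Houdré. A converse Gaussian Poincaré-type inequality for convex functions. *Statist. Probab. Lett.*, 44:281–290, 1999.

[BK19] F. Barthe and B. Klartag. Spectral gaps, symmetries and log-concave perturbations. arXiv:1907.01823, 2019.

[CCZ26] Z. Chen, Z. Chen, and X. Zhang. Discrete isoperimetric inequalities via curvature. arXiv:2609.24687, 2026.

[CL12] D. Cordero-Erausquin and M. Ledoux. Hypercontractive measures, Talagrand's inequality, and influences. In *Geometric Aspects of Functional Analysis*, Springer, 2012. arXiv:1105.4533.

[DSC96] P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.*, 6(3):695–750, 1996.

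[FS07] D. Falik and A. Samorodnitsky. Edge-isoperimetric inequalities and influences. *Combin. Probab. Comput.*, 16(5):693–712, 2007.

[Gro75] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 97:1061–1083, 1975.

[KKK+21] E. Kelman, S. Khot, G. Kindler, D. Minzer, and M. Safra. Theorems of KKL, Friedgut, and Talagrand via random restrictions and log-Sobolev inequality. In *Proc. 12th ITCS*, 26:1–26:17, 2021.

[KKL88] J. Kahn, G. Kalai, and N. Linial. The influence of variables on Boolean functions. In *Proc. 29th FOCS*, pages 68–80, 1988.

[Led19] M. Ledoux. Four Talagrand inequalities under the same umbrella. arXiv:1909.00363, 2019.

[LY98] T.-Y. Lee and H.-T. Yau. Logarithmic Sobolev inequality for some models of random walks. *Ann. Probab.*, 26(4):1855–1873, 1998.

[OW09] R. O'Donnell and K. Wimmer. KKL, Kruskal-Katona, and monotone nets. In *Proc. 50th FOCS*, 2009. Numbering follows the version of August 15, 2009.

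[OW13] R. O'Donnell and K. Wimmer. Sharpness of KKL on Schreier graphs. *Electron. Commun. Probab.*, 18(18):1–12, 2013.

[Ros06] R. Rossignol. Threshold for monotone symmetric properties through a logarithmic Sobolev inequality. *Ann. Probab.*, 34(5):1707–1725, 2006.

[ST11] S. Sachdeva and M. Tulsiani. Cuts in Cartesian products of graphs. arXiv:1105.3383, 2011.

[Tal94] M. Talagrand. On Russo's approximate zero-one law. *Ann. Probab.*, 22:1576–1587, 1994.

## A Kruskal-Katona

### A.1 Edges between adjacent slices

Let $F:\{0,1\}^n\to\{0,1\}$ be monotone. Write $\mu_k$ for its mean on slice $k$, and $\mu_k^a(i)$ for its mean on the part of that slice where $x_i=a$. For $0\le k<n$, put

$$\eta_k(i)=\mu^1_{k+1}(i)-\mu^0_k(i).$$

This is the fraction of direction-$i$ edges between slices $k$ and $k+1$ on which $F$ changes. Hence $\eta_k(i)\ge0$ and $\operatorname{avg}_i\eta_k(i)=\mu_{k+1}-\mu_k$.

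**Proposition A.1.** *Given $\epsilon>0$, there is $c>0$ such that whenever $k/n,\mu_k\in[\epsilon,1-\epsilon]$,*

$$\mu_{k+1}-\mu_k\ge\frac cn\log\frac{2}{\max_i\eta_k(i)}.$$

*Proof.* Let $f$ be the restriction of $F$ to slice $k$. By symmetry,

$$\mathcal I_{(ij)}[f]=\mathbf{Pr}[f(\boldsymbol x)=0,\ f(\boldsymbol x^{(ij)})=1].$$

On this event exactly one of $\boldsymbol x_i,\boldsymbol x_j$ is $0$. Raising that bit produces a string above $\boldsymbol x^{(ij)}$, and so changes $F$. Therefore $\mathcal I_{(ij)}[f]\le\eta_k(i)+\eta_k(j)$.

With $m=\max_i\eta_k(i)$, we get $\mathcal E[f]\le2(\mu_{k+1}-\mu_k)$ and $\mathcal M[f]\le2m$. Apply Corollary 2.4, using $\mathbf{Var}[f]\ge\epsilon(1-\epsilon)$ and $(1+\frac1{2m})^4\ge\frac2m$. □

**Lemma A.2.** *For $k\le\ell$ and every $i$,*

$$0\le\mu^1_\ell(i)-\mu^1_k(i)\le\frac nk(\mu_\ell-\mu_k)\quad\text{if }k>0,$$

$$0\le\mu^0_\ell(i)-\mu^0_k(i)\le\frac n{n-\ell}(\mu_\ell-\mu_k)\quad\text{if }\ell<n.$$

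*Proof.* Choose a uniformly random pair $\boldsymbol x\le\boldsymbol z$ of weights $k$ and $\ell$. The variable $F(\boldsymbol z)-F(\boldsymbol x)$ is nonnegative and has mean $\mu_\ell-\mu_k$. By symmetry, the two differences in the statement are its conditional means given $\boldsymbol x_i=1$ and given $\boldsymbol z_i=0$. These events have probabilities $k/n$ and $(n-\ell)/n$. □

### A.2 The robust Kruskal-Katona Theorem

*Proof of Theorem 1.2.* The statement is vacuous unless $\epsilon\le1/2$. Let $F(z)=1$ exactly when $z\ge x$ for some $x\in A$. Then $\mu_k$ and $\mu_{k+1}$ are the densities of $A$ and $\partial^+A$.

Take $\delta=\min(\epsilon,c\epsilon/2)$, with $c$ from Proposition A.1, and suppose $\mu_{k+1}-\mu_k<\delta\frac{\log n}n$. That proposition supplies $i$ with $\eta_k(i)\ge2n^{-\epsilon}$. By Lemma A.2,

$$\mu_k^1(i)-\mu_k^0(i)=\eta_k(i)-\big(\mu^1_{k+1}(i)-\mu^1_k(i)\big)\ge2n^{-\epsilon}-\frac\delta\epsilon\cdot\frac{\log n}n\ge n^{-\epsilon},$$

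where the last step uses $\log n\le\sqrt n$. □

## B Nets for monotone functions

*Proof of Theorem 1.3.* Keep the notation of Appendix A, and put $p_k=2^{-n}\binom nk$. Since $\mu_k$ is nondecreasing in $k$, the advantage of Majority is

$$\gamma=\sum_{k<n/2}p_k(\mu_{n-k}-\mu_k)=\sum_{k=0}^np_k\,\big|\mu_k-\mu_{\lfloor n/2\rfloor}\big|.\tag{5}$$

Suppose that $\epsilon<\mathbf E[F]<1-\epsilon$ and $\gamma<\delta\frac{\log n}{\sqrt n}$, where $\delta<1$. We must find a coordinate with advantage at least $n^{-\epsilon}$. Since $F$ is nonconstant, the term $k=0$ of the first sum gives $\gamma\ge2^{-n}$. By decreasing $\delta$, we may therefore assume that $n$ is large in terms of $\epsilon$.

Let $b=\lfloor(n-\sqrt n)/2\rfloor$ and $t=n-b$. The Central Limit Theorem gives $\sum_{k\le b}p_k\ge\frac1{10}$, so $\mu_t-\mu_b\le10\gamma$ by the first sum in (5). The second sum gives $|\mathbf E[F]-\mu_{\lfloor n/2\rfloor}|\le\gamma$. Thus every $\mu_k$ with $b\le k\le t$ is within $11\gamma=o(1)$ of $\mathbf E[F]$, and so lies in $[\epsilon/2,1-\epsilon/2]$.

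As $t-b\ge\sqrt n$, some $k\in[b,t)$ has $\mu_{k+1}-\mu_k\le10\delta\frac{\log n}n$. Apply Proposition A.1 with parameter $\epsilon/2$, and require $\delta\le c\epsilon/20$. We obtain $i$ with $\eta_k(i)\ge2n^{-\epsilon/2}$.

By Lemma A.2, each of $\mu^0_j(i)$ and $\mu^1_j(i)$ varies by at most $\frac nb(\mu_t-\mu_b)\le30\gamma$ over $b\le j\le t$. Consequently

$$\eta_j(i)\ge2n^{-\epsilon/2}-60\gamma\ge n^{-\epsilon/2}\qquad\text{for all }b\le j<t.$$

Finally, the advantage of $x_i$ is half the fraction of all direction-$i$ edges on which $F$ changes, namely

$$\frac12\sum_{j=0}^{n-1}2^{-(n-1)}\binom{n-1}j\,\eta_j(i).$$

All terms are nonnegative. By the Central Limit Theorem, the binomial weights with $b\le j<t$ sum to at least $\frac12$. So the advantage is at least $\frac14n^{-\epsilon/2}$, which exceeds $n^{-\epsilon}$ for large $n$. □
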